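# Minimax Regret in Robust Mechanism Design When Dynamics Are Not Futile

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Balseiro, Kim and Russo (2019, 2021) study a principal who faces, for $T$ rounds, an agent whose shock distribution $F$ is private. Their main theorem states that the minimax regret is $T$ times a single-round minimax regret $\widehat{\mathrm{Regret}}$, and that repeating a single-round mechanism is optimal. It requires that the performance $\mathrm{OPT}(F,T)$ of a principal who knows $F$ be bounded and satisfy
$$\mathrm{OPT}(F,T)\le \mathbb E_{\theta\sim F}[\mathrm{OPT}(\theta,T)]\quad\text{for all }F,\tag{1}$$
where $\theta$ also denotes a point mass.

We remove condition (1). In Section 2, we introduce a single-round problem that screens distributions. In Section 3, we prove that its value is the long-run minimax regret per round of **every** game with finitely many shocks, and we give a necessary and sufficient condition for dynamics to be futile. Section 4 treats compact shock spaces and arbitrary ambiguity sets under a separation assumption. There, with finitely many shocks, the formula is accurate to $O(T^{3/4})$, and this exponent is optimal. Section 5 discusses earlier work.

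## 2 A Single-Round Problem over Distributions

The shock space $\Theta$ and the outcome space $\Omega$ are compact metric spaces. The utilities $u,v:\Theta\times\Omega\to[-1,1]$ of the principal and the agent are continuous, vanish at a no-interaction outcome $\emptyset$, and extend linearly to lotteries.

The agent knows $F\in\mathcal F\subseteq\Delta(\Theta)$, and the principal commits to a mechanism. In Round 0, the agent either quits, which gives $\emptyset$ forever, or sends a message. In Round $t$, he privately observes an independent shock $\theta_t\sim F$ and sends a message, and the mechanism draws an outcome from the history. Utilities add over rounds. (If Round 0 allows only a participation decision, the first message can be sent in an idle Round 1, at a cost of $O(1)$.)

We consider mechanisms that admit best responses, with ties broken for the principal, and set
$$\mathrm{Regret}(T)=\inf_A\sup_{F\in\mathcal F}\{\mathrm{OPT}(F,T)-\mathrm{PrincipalUtility}(A,F,T)\}.$$

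A *rule* is a measurable map $S:\Theta\to\Delta(\Omega)$. It is IC/IR if $v(\theta,S_\theta)\ge\max\{0,v(\theta,S_{\theta'})\}$ for all $\theta,\theta'$. The value $\widehat{\mathrm{Regret}}$ is the infimum over IC/IR rules of $\sup_\theta\{\mathrm{OPT}(\theta,1)-u(\theta,S_\theta)\}$. Define
$$U(F,S)=\mathbb E_F\,u(\theta,S_\theta),\qquad V(F,S)=\mathbb E_F\,v(\theta,S_\theta),\qquad M(G,F,S)=\sup\mathbb E\,v(\theta,S_{\theta'}),$$
where the supremum is over couplings of $\theta\sim G$ and $\theta'\sim F$.

A family of rules $(S^F)_{F\in\mathcal F}$ is *simulation-proof* if
$$V(G,S^G)\ge\max\{0,\,M(G,F,S^F)\}\quad\text{for all }F,G\in\mathcal F.$$
Let $u^*(F)$ be the supremum of $U(F,S)$ subject to $V(F,S)\ge\max\{0,M(F,F,S)\}$. Our single-round problem is
$$R^*=\inf_{\text{simulation-proof }(S^F)}\ \sup_{F\in\mathcal F}\ \{u^*(F)-U(F,S^F)\}.$$

We write $\bar v(\theta)=\max_\omega v(\theta,\omega)\ge0$ and $\bar v(F)=\mathbb E_F\,\bar v(\theta)$. We fix a rule $D$ with $v(\theta,D_\theta)=\bar v(\theta)$.

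**Lemma 1.** *Any mechanism, with any selection of best responses, has the same per-round utilities as some simulation-proof family. In particular, $\mathrm{OPT}(F,T)\le Tu^*(F)$.*

*Proof.* Let $S^F_\theta$ be the average over $t$ of the law of the $t$-th outcome given $\theta_t=\theta$, under the best response of agent $F$. This preserves both utilities. Given a coupling, agent $G$ can draw $\theta'_t$ conditionally on $\theta_t$ and feed it to the strategy of $F$. He then earns $\mathbb E\,v(\theta,S^F_{\theta'})$ per round. He can also quit. ∎

**Lemma 2.** *Let $\Theta$ be finite. Then $u^*$ is continuous, and $\mathrm{OPT}(F,T)/T\to u^*(F)$ for each $F$. If $\min_\theta\bar v(\theta)>0$, then $u^*$ is Lipschitz and $Tu^*(F)-\mathrm{OPT}(F,T)=O(\sqrt{T\log T})$ uniformly in $F$.*

The proof is in Appendix A.1. We also use a *rounding fact*. A nonnegative measure whose marginals are within $s$ of $tG$ and $tF$ in total variation is within $O(s)$ of $t$ times a coupling of $G$ and $F$. To see this, delete the excess mass and then add the missing mass.

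## 3 Minimax Regret for All Games with Finitely Many Shocks

In this section, $\Theta$ is finite and $\mathcal F=\Delta(\Theta)$. We place no further condition on the game.

**Theorem 3.** $\displaystyle\lim_{T\to\infty}\mathrm{Regret}(T)/T=R^*$.

The theorem tells us exactly when dynamics help. Call a mechanism *static* if it repeats an IC/IR rule that is played truthfully, and let
$$R^{\rm stat}=\min_{S\ \mathrm{IC/IR}}\ \max_F\ \{u^*(F)-U(F,S)\}.$$

**Corollary 4.** *We have $\widehat{\mathrm{Regret}}\le R^*\le R^{\rm stat}$. Moreover:*

1. *Some static mechanism has worst-case regret $\mathrm{Regret}(T)+o(T)$ if and only if $R^*=R^{\rm stat}$.*
2. *Some static mechanism has worst-case regret $\mathrm{Regret}(T)=T\cdot\widehat{\mathrm{Regret}}$ for every $T$ if and only if $R^{\rm stat}=\widehat{\mathrm{Regret}}$.*

*Proof.* A simulation-proof family restricted to point masses is an IC/IR rule, and an IC/IR rule is a constant simulation-proof family. Also, $\mathrm{OPT}(\theta,T)=Tu^*(\theta)$, by repeating one lottery. This gives the two inequalities and, with Lemma 1, $\mathrm{Regret}(T)\ge T\cdot\widehat{\mathrm{Regret}}$.

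By Lemmas 1 and 2, the worst-case regret per round from repeating $S$ is at most $\max_F\{u^*(F)-U(F,S)\}$ and converges to it. Together with Theorem 3, this proves both parts. ∎

If (1) holds for all $T$, then $u^*(F)\le\mathbb E_F\,u^*(\theta)$, so $R^{\rm stat}=\widehat{\mathrm{Regret}}$. Part 2 thus recovers the conclusion of Balseiro et al. for these games. Without (1), either inequality in Corollary 4 can be strict.

**Example.** Take shocks $1,2$ and outcomes $\emptyset$, work $w$, and a reward $g$. Let $v(1,w)=v(2,w)=-1$ and $v(2,g)=u(1,w)=1$, with all other utilities zero. Assign $w$ to shock 1 and $g$ to shock 2, each with total mass $\min\{F(1),F(2)\}$. This family is simulation-proof and attains $u^*(F)=\min\{F(1),F(2)\}$, so $\mathrm{Regret}(T)=o(T)$. An IR rule never makes shock 1 work, so every static mechanism has regret $T/2-o(T)$.

Now add a shock 3 whose only nonzero utilities are $v(3,w)=-\frac12$ and $u(3,w)=1$. We still have $\widehat{\mathrm{Regret}}=0$. The distributions $F=(\frac23,\frac13,0)$ and $G=(0,\frac13,\frac23)$ have $u^*(F)=\frac13$ and $u^*(G)=\frac23$. Simulation-proofness forces
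$$\tfrac12U(F,S^F)\le V(G,S^G)\le\tfrac13-\tfrac12U(G,S^G).$$
Hence $R^*\ge\frac16$.

### 3.1 Proof of Theorem 3

The main difficulty is indifference. Different shocks may give the agent proportional or identical preferences, so an arbitrarily small error in his incentives can reverse a choice that matters to the principal. We therefore make the intended behavior exactly optimal. The proof has four steps.

**Step 1 (lower bound).** Take nearly optimal mechanisms along horizons attaining $\liminf\mathrm{Regret}(T)/T$, and apply Lemma 1. By Tychonoff's theorem, the resulting families have a cluster point for pointwise convergence in $F$. It is simulation-proof, since the constraints are closed. By Lemma 2, its objective value is at most the liminf.

For the upper bound, let $\Theta_+=\{\theta:\bar v(\theta)>0\}$. If $\Theta_+$ is empty, giving each shock the principal's favorite among the agent's favorite outcomes has zero regret. Otherwise, let $v_0=\min_{\Theta_+}\bar v$ and $m(G)=G(\Theta_+)$.

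**Step 2 (smoothing).** Write $v(\theta,x)=\langle a_\theta,z(x)\rangle$, where $z(x)=(v(\theta,x))_\theta$ and we work in the linear span of these vectors. The convex set $z(\Delta(\Omega))$ contains $0$, so it has nonempty interior in this span. When only the agent's utility matters, we identify a shock distribution with the law of $a_\theta$.

Fix $\alpha\in(0,\frac14)$, a simulation-proof family of value at most $R^*+\alpha$, and a large integer $n$. For $\vec\theta\in\Theta^n$ and $i\le n$, define a profile of lotteries $x^{i,\vec\theta}$ as follows. Coordinate $i$ receives $D_{\theta_i}$. Each $j\ne i$ receives $S^H_{\theta_j}$, where $H$ is the empirical distribution of $\vec\theta_{-i}$. For vectors $b_j$ and finitely supported laws $G$ of vectors, let
$$h(b_1,\dots,b_n)=\max_{i,\vec\theta}\sum_j\langle b_j,z(x^{i,\vec\theta}_j)\rangle,\qquad W(G)=\tfrac1n\,\mathbb E_{G^n}h .$$

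By simulation-proofness, the maximum at $(a_{\theta_1},\dots,a_{\theta_n})$ is attained with the true profile $\vec\theta$. Let $x(\vec\theta)$ mix $x^{i,\vec\theta}$ uniformly over the maximizing indices $i$. Define
$$\hat S^F_\theta=\mathbb E\,x_1(\theta,\theta_2,\dots,\theta_n),\qquad\theta_2,\dots,\theta_n\text{ i.i.d. from }F.$$
For large $n$, the following hold for all $F$ and $G$.

(a) $U(F,\hat S^F)\ge u^*(F)-R^*-2\alpha$. Each truthful profile gives the principal an average of at least $u^*(H)-R^*-\alpha-2/n$. Now use symmetry and the uniform continuity of $u^*$.

(b) Every coupling $(b,\theta)$ of $G$ and $F$ satisfies $\mathbb E\langle b,z(\hat S^F_\theta)\rangle\le W(G)$, and $V(F,\hat S^F)=W(F)$. To see this, take $n$ independent copies and apply the definition of $h$ to $x(\vec\theta)$.

(c) For $G\in\Delta(\Theta)$, we have $\bar v(G)\ge W(G)\ge\max\{1/n,(1-m(G))^{n-1}\}\,\bar v(G)$. This follows from $\sum_i\bar v(\theta_i)\ge h\ge\max_i\bar v(\theta_i)$.

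The next proposition, proved in Appendix A.2, implements the smoothed family. A *contract* is a $T$-round mechanism with no option to quit.

**Proposition 5.** *Fix $m_0,\eta>0$ and let $\mathcal G=\{G\in\Delta(\Theta):m(G)\ge m_0\}$. For large $T$, there are contracts $(A_F)_{F\in\mathcal G}$ and a function $\Psi$ on $\mathcal G$ with $|\Psi-TW|\le\eta T$ such that:*

1. *No agent $G\in\mathcal G$ can earn more than $\Psi(G)$ in any $A_F$.*
2. *Agent $F$ earns exactly $\Psi(F)$ in $A_F$, with a strategy that gives the principal at least $T(U(F,\hat S^F)-\eta)$.*

**Step 3 (agents with little at stake).** Choose $m_1>0$ with $(1-m_1)^{n-1}\ge1-\alpha/4$. Then choose $\gamma\in(0,m_1)$ small, and set $m_0=\alpha v_0\gamma/12$.

For each $H$ with $m(H)=0$, define a contract $A'_H$. The agent holds $\lceil2m_0T\rceil$ gold tokens and $\lceil6\gamma T\rceil$ silver tokens. In each round, he does one of the following:

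- takes $\emptyset$;
- spends a gold token on an outcome of his choice;
- spends a silver token to receive an outcome of his choice with probability $1-\alpha$;
- takes an *item* $\theta\in\Theta$, which gives $\hat S^H_\theta$ with probability $1-2\alpha$.

Any remaining probability goes to $\emptyset$. Let $n_t$ be the vector of item counts after Round $t$. Items are withdrawn permanently once $\|n_t-tH\|_1>3\gamma T$. We prove three claims for large $T$.

*(i) If $m(G)\le\gamma$, all contracts $A'_H$ have the same value to $G$. One of them has a best response giving the principal at least $T(u^*(G)-R^*-5\alpha)$.*

Consider first the contract without items. It is optimal there to spend tokens only on shocks in $\Theta_+$. By Hoeffding's inequality, a marginal silver token is therefore worth at most $e^{-8\gamma^2T}$ when at least $3\gamma T$ remain. In $A'_H$, that many do remain while items are available.

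At a shock in $\Theta_+$, a silver token beats any item immediately by at least $\alpha v_0$. At any other shock, an item is worth at most $0$. Hence the value function without items also solves the Bellman equation of $A'_H$.

Now let $H$ be $G$ conditioned on $\Theta\setminus\Theta_+$. By (b) and (c), $V(H,\hat S^H)=0$, so $v(\theta,\hat S^H_\theta)=0$ on the support of $H$. It is thus optimal to take item $\theta$ at each such shock while items last. By Hoeffding's maximal inequality, they last until the end with probability $1-o(1)$, uniformly in $G$. For small $\gamma$, the claim follows from (a) and the continuity of $u^*$.

*(ii) If $m(G)\le m_0$, this value is at least $(1-\alpha/4)T\bar v(G)$.*

Spend gold at every shock in $\Theta_+$. The probability that it has run out before a given round is at most $e^{-2m_0^2T}$, independently of that round's shock.

*(iii) If $m(G)\ge\gamma$, every $A'_H$ is worth at most $(1-\alpha/2)TW(G)$ to $G$.*

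If $m(G)\le m_1$, then by (c) the value per round is at most
$$(1-\alpha)\bar v(G)+3m_0\le(1-3\alpha/4)\bar v(G)\le(1-\alpha/2)W(G).$$
If $m(G)>m_1$, let $\tau$ be the number of rounds in which items are available. The expected counts of (shock, item) pairs have marginals within $3\gamma T+2$ of $\mathbb E[\tau]G$ and $\mathbb E[\tau]H$. There are at most $9\gamma T$ tokens. By rounding and (b), the value per round is at most $(1-2\alpha)W(G)+O(\gamma)$. Since $W(G)\ge v_0m_1/n$, a small $\gamma$ suffices.

**Step 4 (the menu).** Apply Proposition 5 with $\eta=\alpha v_0m_0/(4n)$. Modify each $A_F$ so that, once chosen, it is cancelled with probability $\alpha/4$. In Round 0, offer all the contracts $A_F$ and $A'_H$.

Among the $A_F$, an agent $G\in\mathcal G$ finds $A_G$ optimal. By (c), it gives him at least $(1-\alpha/2)TW(G)\ge0$. No agent $G$ gets more than $(1-\alpha/4)T\bar v(G)$ from any $A_F$. Therefore:

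- If $m(G)\ge\gamma$, then $A_G$ is optimal by (iii).
- If $m(G)<m_0$, then the contract from (i) is optimal by (ii).
- In between, one of these two is optimal.

In every case, some best response gives the principal at least $T(u^*(G)-R^*-5\alpha)$. By Lemma 1, $\mathrm{Regret}(T)\le T(R^*+5\alpha)$ for large $T$. ∎

## 4 Extensions

### 4.1 Arbitrary Ambiguity Sets and Compact Shock Spaces

We now allow any nonempty $\mathcal F$. It need not be convex or contain a point mass.

**Assumption 1.** *Every shock has $\bar v(\theta)>0$, and no two distinct shocks have utility functions $v(\theta,\cdot)$ that are positive multiples of each other.*

For instance, this holds when selling one or several goods with payments in a compact interval that allows a small subsidy.

**Theorem 6.** *Under Assumption 1, $\mathrm{Regret}(T)/T\to R^*$ uniformly in $\mathcal F$. If $\Theta$ is also finite, then*
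$$TR^*-O(\sqrt{T\log T})\le\mathrm{Regret}(T)\le TR^*+O(T^{3/4}),$$
*with constants depending only on the game. The upper bounds are attained by a finite menu of quotas and hold for every best response.*

The proof is in Appendix B.1.

### 4.2 Tightness of the Rate

Sampling noise alone would suggest an error of order $\sqrt T$. The error can be larger because agents with nearby distributions can hide part of a deviation in that noise.

**Theorem 7.** *There are a game with five shocks and seven outcomes satisfying Assumption 1, and a set $\mathcal F$ independent of $T$, such that $R^*=0$ and $\mathrm{Regret}(T)\ge cT^{3/4}$ for some $c>0$ and all large $T$.*

The proof is in Appendix B.2.

## 5 Connections to Earlier Work

The closest work is Balseiro et al. (2019, 2021). The model and the time-averaging in Lemma 1 are theirs, and their published article gives examples in which dynamics beat every static mechanism. To our knowledge, the minimax regret outside their class had not been characterized.

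Within their class, their formula is exact at each horizon and permits arbitrary shock spaces and unbounded payments. Theorems 3 and 6 are asymptotic. We leave open infinite shock spaces without Assumption 1, and the optimal rate when $\mathcal F=\Delta(\Theta)$.

Quotas come from Jackson and Sonnenschein (2007). For a known distribution, deviations described by couplings appear in Renault et al. (2013). Ball and Kattwinkel (2023) analyze quotas through optimal transport and cyclical monotonicity, including finite-sample error and misspecification. The benchmark $u^*$ is the natural one from that literature. Our problem adds the screening of the distribution itself. McGovern et al. (2026) show that linking is useless in a delegation model where the joint state distribution is entirely unknown.

Several devices in our proofs are borrowed. Continuation utility replaces money, as in Fudenberg et al. (1994) and Balseiro et al. (2019a). A small strictly incentive-compatible component is mixed in, as in Abreu and Matsushima (1992). Payments that depend on later reports are in the spirit of Crémer and McLean (1988).

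## References

D. Abreu and H. Matsushima. Virtual implementation in iteratively undominated strategies: complete information. *Econometrica*, 60, 1992.

I. Ball and D. Kattwinkel. Quota mechanisms: finite-sample optimality and robustness. arXiv:2309.07363, 2023.

S. Balseiro, H. Gurkan, and P. Sun. Multiagent mechanism design without money. *Operations Research*, 67, 2019a.

S. Balseiro, A. Kim, and D. Russo. On the futility of dynamics in robust mechanism design. Working paper and electronic companion, 2019; *Operations Research*, 69:1767–1783, 2021.

J. Crémer and R. McLean. Full extraction of the surplus in Bayesian and dominant strategy auctions. *Econometrica*, 56, 1988.

D. Fudenberg, D. Levine, and E. Maskin. The folk theorem with imperfect public information. *Econometrica*, 62, 1994.

M. Jackson and H. Sonnenschein. Overcoming incentive constraints by linking decisions. *Econometrica*, 75, 2007.

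T. McGovern, J. B. Napp, and W. Zheng. Prior-free delegation. arXiv:2609.31529, 2026.

J. Renault, E. Solan, and N. Vieille. Dynamic sender–receiver games. *Journal of Economic Theory*, 148, 2013.

J.-C. Rochet. A necessary and sufficient condition for rationalizability in a quasi-linear context. *Journal of Mathematical Economics*, 16, 1987.

## A Additional Materials for Sections 2 and 3

### A.1 Proof of Lemma 2

Rochet (1987) shows that, on a finite set of shocks, no cyclic reassignment of the lotteries $S_\theta$ raises the agent's total utility if and only if there are prices with
$$v(\theta,S_\theta)-p_\theta\ge v(\theta,S_{\theta'})-p_{\theta'}\quad\text{for all }\theta,\theta'.$$
On the support of $F$, these conditions are equivalent to $M(F,F,S)\le V(F,S)$. They persist under limits of $(F,S)$. By compactness, $u^*$ is therefore attained and upper semicontinuous. Let $S$ attain $u^*(F)$.

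Suppose $\bar v(F)=0$. Then $S$ gives every shock in the support a favorite lottery, and extending it by $D$ gives an IC/IR rule. This proves lower semicontinuity at $F$ and $\mathrm{OPT}(F,T)=Tu^*(F)$.

Suppose $\bar v(F)>0$. Extend $S$ by giving each shock outside the support its best priced lottery. Mixing with $D$ at weight $\min\{1,\|G-F\|_1/\bar v(G)\}$ makes the rule feasible for $G$. Hence
$$u^*(G)\ge u^*(F)-(1+2/\bar v(G))\|G-F\|_1,$$
which proves the continuity claims.

Next, center the prices so that $\mathbb E_Fp=0$; then $|p|\le2$. Reserve the last $K=\lceil C\sqrt{T\log T}/\bar v(F)\rceil$ rounds. In the earlier rounds, let the agent choose among the priced lotteries, and debit the prices to a balance $B$. Once $|B|>K\bar v(F)/2-2$, freeze $B$ and instead apply $D$ with probability $V(F,S)/\bar v(F)$. In the reserved rounds, apply $D$ with probability $\frac12+B/(K\bar v(F))$. The remaining probability goes to $\emptyset$.

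The reserved rounds are worth $K\bar v(F)/2+B$ to the agent. Each earlier round is worth at most $V(F,S)$ net of prices, with equality under truthful play. So truthful play is optimal. For large $C$, the Azuma–Hoeffding inequality bounds the probability of freezing by $2/T$. The principal loses $O(K)$. ∎

### A.2 Proof of Proposition 5

Let $\mathcal A=\{a_\theta:\theta\in\Theta\}$. Let $\mathcal B\supseteq\mathcal A$ be the finite set of vectors $(\|a'\|/\|a''\|)\,a$, where $a,a',a''\in\mathcal A$ and $a',a''\ne0$. Put $N(G)=\mathbb E_G\|a\|$, which is bounded away from zero on $\mathcal G$. After rescaling $z$ and the $a_\theta$ inversely, $z(\Delta(\Omega))$ contains a ball around some $z_0$ of radius $\max\{2,\max_{\mathcal B}\|b\|/\min_{\mathcal G}N\}$.

Choose $c_0>0$ such that $\|a-\kappa r\|^2\ge4c_0\max_{\mathcal B}\|b\|$ for distinct $a,r\in\mathcal B$ and all $\kappa$ near 1. Let $q=c_0/12$. Constants $C$ depend only on the game, $n$, and $m_0$. We choose, in order, a small $\varepsilon$, then $\delta\ll\varepsilon^2$, a large integer $L$, then $\zeta\ll\min\{\delta,\varepsilon/L^2\}$, and finally a large $T$.

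Let $T_1=JL$ be the largest multiple of $L$ not exceeding $(1-\sqrt\varepsilon)T$, and let $T_2=T-T_1$. Fix $F\in\mathcal G$, and write $\nu=N(F)$ and $z_\theta=z(\hat S^F_\theta)$. All estimates below are uniform in $F$.

**Step 1 (prices).** With $\theta_2,\dots,\theta_n$ i.i.d. from $F$, define
$$\varphi(b)=\mathbb E\,h(b,a_{\theta_2},\dots,a_{\theta_n})-(n-1)W(F),$$
$$p_\theta=\langle a_\theta,z_\theta\rangle-\varphi(a_\theta),\qquad\psi(b)=\max_\theta\{\langle b,z_\theta\rangle-p_\theta\}.$$
By the definition of $h$, the vector $z_\theta$ is a subgradient of $\varphi$ at $a_\theta$. So $\psi\le\varphi$, with equality on $\mathcal A$. The map $G\mapsto\mathbb E_G\varphi$ is the tangent at $F$ of the polynomial $W$ on $\Delta(\mathcal B)$. Therefore
$$\mathbb E_Fp=0,\qquad\mathbb E_F\psi=W(F),\qquad\mathbb E_G\psi\le W(G)+C\|G-F\|^2.\tag{2}$$
Define $\mathrm{cost}(b,\theta)=\psi(b)-\langle b,z_\theta\rangle+p_\theta\ge0$. Note that $\mathrm{cost}(a_\theta,\theta)=0$.

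**Step 2 (one block).** In each round of a block of length $L$, the agent reports a vector $r_t\in\mathcal B$, and an item $i_t\in\Theta$ is assigned. Item $\theta$ may be assigned at most $\lceil L(F(\theta)+3\delta)\rceil$ times.

The agent chooses the items through the first time $\tau$ at which the count of some item $\theta$ exceeds $\tau F(\theta)+\delta L$. Set $\tau=L$ if this never happens. At time $\tau$, each item has remaining capacity at least $(L-\tau)F(\theta)+\delta L$.

After $\tau$, a policy $\sigma$ assigns items from the reported vectors. We obtain $\sigma$ by backward induction. From every state, it minimizes the expected cost subject to the capacities, when the vectors are i.i.d. from
$$F'=(1-L^{-3})F+L^{-3}\,\mathrm{Unif}(\mathcal B).$$

Given the state at $\tau$, let $Z\in[0,CL]$ be the total cost of $\sigma$ as a function of the remaining vectors. Let $P(G)=\mathbb E_GZ$ and
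$$\chi(b)=\sum_{t>\tau}\mathbb E_F[Z\text{ with the $t$-th vector set to }b]-(L-\tau-1)P(F).$$
Then $G\mapsto\mathbb E_G\chi$ is the tangent of $P$ at $F$, so
$$|\mathbb E_G\chi-P(G)|\le CL^3\|G-F\|^2.\tag{3}$$

Under $F'$, a randomized policy can request zero-cost items independently across rounds, with item $\theta$ having probability at most $F(\theta)+L^{-3}$. It incurs a cost only if a capacity is exceeded. Hoeffding's inequality therefore gives $P(F')\le CLe^{-\delta^2L}$. Since $F'\ge(1-L^{-3})F$ and $F'(b)\ge L^{-3}/|\mathcal B|$, we obtain
$$\|\chi\|_\infty\le e_L:=CL^5e^{-\delta^2L}.$$

The block generates a *claim* $\ell$ and an adjusted claim $\ell'$:
$$\ell(b)=\chi(b)-\sum_tp_{i_t},\qquad\ell'(b)=\ell(b)-(\|b\|/\nu-1)\,\mathbb E_F\ell .$$
The capacities and $\mathbb E_Fp=0$ imply that both are bounded by $C\delta L$ on every path. With $\kappa=N(G)/\nu$,
$$\kappa\,\mathbb E_G\ell'=\mathbb E_G\ell+(\kappa-1)(\mathbb E_G\ell-\kappa\,\mathbb E_F\ell)\le\mathbb E_G\ell+CL\|G-F\|^2.\tag{4}$$

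**Step 3 (a fine).** Let $f(H)=\sqrt{\|H-F\|^2+\zeta^2}-\zeta$. Let $g(G)=\mathbb Ef(\hat G)$, where $\hat G$ is the empirical law of $T_1$ draws from $G\in\Delta(\mathcal B)$. In a direction $\Delta$ with $\sum_b\Delta_b=0$, the second derivative of $g$ is
$$T_1(T_1-1)\sum_{a,b}\Delta_a\Delta_b\,\mathbb Ef\Big(\frac{Y+\mathbf 1_a+\mathbf 1_b}{T_1}\Big),$$
where $Y$ counts $T_1-2$ draws. Expand $f$ to second order at $Y/T_1$. Only the mixed term survives the sum, so the expression equals $\nabla^2f(G)[\Delta,\Delta]+o(1)\|\Delta\|^2$, uniformly as $T\to\infty$.

Similarly, the value and first derivatives of $g$ converge to those of $f$. Since $f(F)=0$ and $\nabla f(F)=0$, the tangent $g_0$ of $g$ at $F$ tends to zero on the simplex.

Put $\Phi=f-g_0$. For large $T$, the function $\Phi$ is 2-Lipschitz and $\Phi(H)\ge\|H-F\|-2\zeta$. Integrating the second derivative twice gives $\mathbb E\,\Phi(\hat G)=f(G)+o(1)\|G-F\|^2$. Hence
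$$\mathbb E\,\Phi(\hat F)=0,\qquad\mathbb E\,\Phi(\hat G)\ge\tfrac16\min\{\|G-F\|,\ \|G-F\|^2/\zeta\}.\tag{5}$$

**Step 4 (the contract).** The first $T_1$ rounds form $J$ blocks. In Round $t$, with probability $\varepsilon$, the agent receives a lottery with $z=z_0+r_t/\nu$. Otherwise he receives $\hat S^F_{i_t}$, which is replaced by $\emptyset$ in block $J$. With $\hat r$ the empirical law of the reports, his total credit is
$$B=-\frac{\varepsilon}{2\nu}\sum_{t\le T_1}\|r_t\|^2+\frac{1-\varepsilon}{L}\sum_{j<J}\ \sum_{t\in\text{block }j+1}\ell'_j(r_t)-q\varepsilon T_1\Phi(\hat r).$$

In each of the last $T_2$ rounds, he chooses a lottery with $z$ in the ball of radius $1+B/(\nu T_2)$ around $z_0$. This radius lies in $[0,2]$ because $|B|\le C\varepsilon T$. Played optimally, these rounds give agent $G$ the utility $T_2(\mathbb E_G\langle a,z_0\rangle+N(G))+\kappa B$. Define
$$\Psi(G)=(1-\varepsilon)(T_1-L)W(G)+(\varepsilon T_1+T_2)\,\mathbb E_G\langle a,z_0\rangle+\varepsilon T_1\frac{\mathbb E_G\|a\|^2}{2N(G)}+T_2N(G).$$
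This function does not depend on $F$, and $|\Psi-TW|\le C\sqrt\varepsilon\,T$ on $\mathcal G$.

Let $a_t$ be the agent's true vector. Completing the square shows that his payoff minus $\Psi(G)$ equals
$$X=(1-\varepsilon)\sum_{j<J}\mathbb EY_j-\frac{\varepsilon}{2N(G)}\sum_{t\le T_1}\mathbb E\|a_t-\kappa r_t\|^2-\kappa q\varepsilon T_1\,\mathbb E\Phi(\hat r),\tag{6}$$
where
$$Y_j=\sum_{t\in\text{block }j}\langle a_t,z_{i_t}\rangle-LW(G)+\frac\kappa L\sum_{t\in\text{block }j+1}\ell'_j(r_t).$$

Suppose agent $F$ reports $r_t=a_t$ and chooses $i_t=\theta_t$ whenever he may choose. Then $\kappa=1$, and (2), (3), and (5) give $X=0$. He loses the choice within a given block with probability at most $|\Theta|e^{-2\delta^2L}$. So the principal earns at least $T(U(F,\hat S^F)-C\sqrt\varepsilon)$. This proves Part 2.

**Step 5 (a profitable deviator is close to $F$).** Suppose some strategy of some $G\in\mathcal G$ has $X>0$. The capacities, rounding, and (b) give $\mathbb EY_j\le C\delta L$. Let $\pi$ be the time-averaged law of $(a_t,r_t)$, with second marginal $\pi_2$. By (6) and Jensen's inequality,
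$$\mathbb E_\pi\|a-\kappa r\|^2+\|\pi_2-F\|\le C\delta/\varepsilon.\tag{7}$$

Some nonzero $r\in\mathcal A$ has $F$-mass at least $m_0/|\Theta|$. Hence some $a\in\mathcal A$ has $\pi(a,r)\ge m_0/(2|\Theta|^2)$. For this pair, $\|a-\kappa r\|\le C\sqrt{\delta/\varepsilon}$. In particular $a\ne0$, since $\kappa$ is bounded away from zero.

Multiply all of the agent's true vectors by $\|r\|/\|a\|$, keeping the contract and his behavior fixed. This multiplies his payoff, $\Psi(G)$, and $\kappa$ by the same factor. We may therefore assume that $G\in\Delta(\mathcal B)$ and $|\kappa-1|\le C\sqrt{\delta/\varepsilon}$, while $X>0$ and (7) still hold. Then (7) gives $\pi(a\ne r)\le C\delta/\varepsilon$, and so
$$s:=\|G-F\|\le C\delta/\varepsilon.$$

**Step 6 (no nearby agent profits).** Each misreport $r_t\ne a_t$ now costs at least $2c_0\varepsilon$ in the middle term of (6). Replace $r_t$ by $a_t$ in the arguments of $\Phi$ and of the functions $\ell'_j$, holding these functions fixed. Per misreport, this changes (6) by at most $6q\varepsilon+C\delta\le c_0\varepsilon$.

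The true vectors of block $j+1$ are independent of $\ell'_j$. So (2) and (4) give
$$X\le(1-\varepsilon)\sum_{j<J}\big(CLs^2+\mathbb E\,\Xi_j\big)-\kappa q\varepsilon T_1\,\mathbb E\Phi(\hat G),$$
where, within block $j$,
$$\Xi_j=\mathbb E_G\chi-\sum_{t>\tau}\big(\mathrm{cost}(a_t,i_t)+c_0\varepsilon\mathbf 1\{r_t\ne a_t\}\big).$$

We claim that $\mathbb E\,\Xi_j\le\min\{e_L,CL^3s^2\}$. The first bound is immediate. For large $L$, it implies the second when $s>L^{-3}$.

If $s\le L^{-3}$, the truthful continuation costs of $\sigma$ under $G$ and under $F'$ differ by at most $CL^2\|G-F'\|\le C/L$. Since $\sigma$ is optimal under $F'$ at every state, a one-shot misreport saves at most $C/L<c_0\varepsilon$. By backward induction, truthful reports minimize the expected sum in $\Xi_j$. The minimum is $P(G)$, and (3) proves the claim.

For large $L$, we have $\min\{e_L,CL^3s^2\}\le\sqrt{Ce_LL^3}\,s\le\delta s$. Using (5),
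$$X/T_1\le C\min\{(\delta/\varepsilon)s,\ L^2s^2\}-\tfrac{q\varepsilon}{12}\min\{s,\ s^2/\zeta\}\le0,$$
by the choice of $\delta$ and $\zeta$. This contradiction proves Part 1. ∎

## B Additional Materials for Section 4

### B.1 Proof of Theorem 6

Let
$$\mathrm{dist}(\theta,\theta')=\max_\omega\{|u(\theta,\omega)-u(\theta',\omega)|+|v(\theta,\omega)-v(\theta',\omega)|\}.$$
Let $\mathcal W(F,G)$ be the minimum expected distance over couplings of $F$ and $G$.

**Step 1 (a separating rule).** Take a dense sequence $(\omega_i)_{i\ge1}$ in $\Omega$. Let $b_\theta=(2^{-i-1}v(\theta,\omega_i))_i\in\ell^2$ and $y_\theta=b_\theta/\|b_\theta\|$. Give report $\theta$ the outcome $\omega_i$ with probability $2^{-i-1}(1+y_{\theta,i})$, and $\emptyset$ otherwise.

Reporting $\theta'$ at shock $\theta$ loses $\langle b_\theta,y_\theta-y_{\theta'}\rangle$. By Assumption 1, this is continuous and positive off the diagonal. Mixing with enough of $D$ gives a rule $Q$ with $v(\theta,Q_\theta)\ge c_1>0$.

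Let $\Gamma(\theta,\theta')=v(\theta,Q_\theta)-v(\theta,Q_{\theta'})$. By compactness, there is a nondecreasing function $\mu$ with $\mu(s)\to0$ as $s\to0$ such that $\mathbb E\,\Gamma\le s$ implies $\mathbb E\,\mathrm{dist}\le\mu(s)$. For finite $\Theta$, we can take $\mu(s)=Cs$.

**Step 2 (quotas).** Partition $\Theta$ into $K$ measurable cells of diameter at most $\rho$. Given $(F,S)$, let $\tilde S=(1-\varepsilon)S+\varepsilon Q$. The *quota* $(F,S)$ consists of $T$ tickets, of which $n_I$ are for cell $I$, where $|n_I-TF(I)|<1$. A ticket for $I$ yields the $F$-average of $\tilde S$ over $I$. The agent must use one ticket per round.

Put $\xi=\rho+C_K/\sqrt T$. The following hold.

- For any strategy of agent $G$, some coupling $(\theta,\theta')$ of $G$ and $F$ has $\mathbb E\,u(\theta,\tilde S_{\theta'})$ and $\mathbb E\,v(\theta,\tilde S_{\theta'})$ within $\xi$ of the per-round utilities. To obtain it, round the time-averaged law of (shock, ticket), and draw $\theta'$ from $F$ conditioned on the ticket's cell.
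- Agent $G$ can earn at least $V(F,\tilde S)-\mathcal W(F,G)-\xi$ per round. He simulates $F$ and uses the ticket of the simulated cell whenever it is available. Order the cells by the time their tickets run out. The number of shortages at a cell is at most its excess demand plus the shortages at earlier cells. So total shortages are at most $2^K$ times the total excess demand, whose mean is $O_K(\sqrt T)$.

Suppose that $M(G,F,S)\le V_0$, and that a strategy of $G$ earns at least $(1-\varepsilon)V_0+\varepsilon V(G,Q)-s$ per round. The coupling above then satisfies $\varepsilon\,\mathbb E\,\Gamma\le s+\xi$. With $e=\mu((s+\xi)/\varepsilon)$, it follows that
$$\mathcal W(F,G)\le e,\qquad\text{principal's utility per round}\ge U(F,S)-2\varepsilon-\xi-e.\tag{8}$$

**Step 3 (the benchmark).** Offer the single quota $(F,S)$, where $S$ is feasible for $u^*(F)$, and let $w=\mathcal W(F,G)$. Agent $G$ participates if $\varepsilon c_1>w+\xi$.

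Gluing couplings gives $M(G,F,S)\le V(F,S)+w$. Since $Q$ is IC, $V(G,Q)\le V(F,Q)+w$. So (8) applies with $V_0=V(F,S)+w$ and $s=2w+\xi$, giving
$$u^*(G)\ge\mathrm{OPT}(G,T)/T\ge u^*(F)-2\varepsilon-\xi-\mu(2(w+\xi)/\varepsilon).$$
We can make $\xi$ arbitrarily small. Hence $u^*$ is uniformly continuous and $\mathrm{OPT}(\cdot,T)/T\to u^*$ uniformly. Together with Lemmas 1 and 2, this gives both lower bounds.

**Step 4 (the menu).** Take a simulation-proof family of value at most $R^*+\xi$. By the Arzelà–Ascoli theorem, finitely many of the quotas $(F,S^F)$ approximate all the others, with equal ticket counts and with agent utilities within $\xi$. Offer this finite menu.

Agent $G$ can earn at least $(1-\varepsilon)V(G,S^G)+\varepsilon V(G,Q)-2\xi$ per round. He strictly prefers to participate if $\varepsilon c_1>2\xi$. Whichever quota $(F,S^F)$ he selects, (8) applies with $V_0=V(G,S^G)$ and $s=2\xi$. Thus the regret per round is at most
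$$R^*+2\varepsilon+2\xi+e+\sup_{\mathcal W(F,G)\le e}|u^*(G)-u^*(F)|,\qquad e=\mu(3\xi/\varepsilon).$$
Let $T\to\infty$, then $\rho\to0$, and then $\varepsilon\to0$. For finite $\Theta$, take $\rho=0$ and $\varepsilon=T^{-1/4}$, and use the Lipschitz bound of Lemma 2. ∎

### B.2 Proof of Theorem 7

**Step 1 (the game).** Besides $\emptyset$, the outcomes and the agent's utilities are as follows, where $y\in\{-1,1\}$.

| Outcome | Shock 1 | Shock 2 | Shock 3 | Shock 4 | Shock 5 |
|---|---|---|---|---|---|
| $(1,y)$ | $0$ | $y$ | $-1$ | $1-y$ | $-1$ |
| $(2,y)$ | $y$ | $0$ | $-1$ | $-1$ | $1-y$ |
| $3$ | $-1$ | $-1$ | $0$ | $0$ | $0$ |
| gift | $1$ | $1$ | $1$ | $1$ | $1$ |

The outcomes in the first three rows *match* shocks 1, 2, and 3, respectively. Let $u=\mathbf 1\{\text{match}\}-v$. Halving all utilities restores our normalization. Assumption 1 holds because the columns are distinct and agree on the gift.

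For each sufficiently small $d\in\{2^{-j}:j\in\mathbb N\}$, put $\lambda=16d^2$ and $e=(0,-1,1)$. Define three distributions on $\{1,2,3\}$:
$$F_0=(\tfrac13+2d,\ \tfrac13,\ \tfrac13-2d),\qquad F_\pm=(\tfrac13,\ \tfrac13+2d,\ \tfrac13-2d)\pm\lambda e.$$
Let $\mathcal F$ consist of all these triples and the point masses at 4 and 5.

**Step 2 ($R^*=0$).** Give the point masses $\emptyset$. For any other $F\in\mathcal F$, give each shock a matching outcome, where the mean of $y$ at shocks 1 and 2 is
$$y_1(F)=1-F(2)/F(1),\qquad y_2(F)=1-F(1)/F(2).$$
Every agent earns 0. The principal earns the most that participation allows. Agents 4 and 5 also earn exactly 0 by simulating any such $F$.

We have $y_1+y_2\le0$ and $0\le\max\{y_1,y_2\}\le7d$. Each unit of mass exchanged between $\{3\}$ and $\{1,2\}$ costs the agent 1. So, for $G$ supported on $\{1,2,3\}$,
$$M(G,F,S^F)\le7d\,|F(1)-G(1)|-(1-7d)\,|F(3)-G(3)|.$$
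For distinct members of one triple, this is at most $14d^2-16(1-7d)d^2\le0$. For members of different triples with larger scale $d'$, the first term is $O(d'^2)$, while $|F(3)-G(3)|\ge d'-32d'^2$. So the family is simulation-proof, and $R^*=0$.

**Step 3 (what low regret forces).** Fix a small constant $\beta$, and take the largest scale $d$ with $T\lambda^2\le\beta^3$. Then $d$ is of order $T^{-1/4}$. Suppose a mechanism, with some best responses, gives the principal at least $T(u^*(F)-\eta)$ for all $F\in\mathcal F$, where $d^2\le\eta\le d$. We show that $\eta\ge cd$. By Lemma 2, this proves the theorem.

Let $V_F\ge0$ be the agent's optimal utility per round. On the triple, the expected fraction of unmatched rounds is at most $\eta$. Agents 4 and 5 earn at most $\eta$ per round.

For $F$ in the triple, let $x_t(r_1,\dots,r_t)$ be the law of the $t$-th outcome when the strategy of $F$ receives inputs $r$. Let $\Pi(r)=\sum_tv(r_t,x_t(r_{\le t}))$. Consider any input process whose conditional laws are within $2\lambda$ of $F$ and whose density with respect to $F^T$ is at most 2. Put
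$$\bar S_\theta=\tfrac1T\sum_t\mathbb E\,x_t(r_{<t},\theta),\qquad g(\theta,\theta')=v(\theta,\bar S_{\theta'})-v(\theta',\bar S_{\theta'}).$$

Each $\bar S_\theta$ is unmatched with probability $O(\eta)$. Agents 4 and 5 can generate the inputs themselves, so $\sum_\theta F(\theta)v(i,\bar S_\theta)\le O(\eta)$ for $i=4,5$. The table then gives
$$g(2,1)\ge y_1(F)-O(\eta),\quad g(1,2)\ge y_2(F)-O(\eta),\quad g(2,3),\,g(3,2)\ge-1-O(\eta).\tag{9}$$
Both $y_1(F_0)$ and $y_2(F_\pm)$ equal $6d+O(d^2)$.

**Step 4 (two deviations).** Agent $F_0$ can simulate $F_\pm$ by relabeling mass $2d$ from 1 to 2 and mass $\lambda$ between 2 and 3. By (9),
$$V_{F_0}\ge V_{F_\pm}+12d^2-16d^2-O(d\eta).\tag{10}$$

In the other direction, agent $F_\pm$ uses the strategy of $F_0$ but relabels only mass $2d$ from 2 to 1. His inputs then have law $F_0\pm\lambda e$. Let
$$L^\pm_t=\prod_{i\le t}\big(1\pm\lambda e(r_i)/F_0(r_i)\big),$$
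and let $\tau$ be the first time either ratio leaves $[1-\beta,1+\beta]$. After $\tau$, he also relabels mass $\lambda$ between 2 and 3, so that the inputs have law $F_0$.

The input density is $L^\pm_{\tau\wedge T}\le2$, so (9) applies. By Kolmogorov's inequality, $\Pr(\tau<T)=O(T\lambda^2/\beta^2)=O(\beta)$. The extra relabeling therefore costs $O(\beta\lambda)$ per round.

It remains to control $\Pi$. Let $Z_t(r_{<t},r_t)$ be its Doob martingale increments under $F_0^T$. Every history has positive probability, and agent $F_0$ cannot gain by changing one input at one history. So the conditional means of $\Pi$ given different values of $r_t$ differ by $O(1)$, and $|Z_t|=O(1)$. Writing $\mathbb E_\pm$ for the two input processes,
$$\mathbb E_+\Pi+\mathbb E_-\Pi-2TV_{F_0}=\lambda\sum_t\mathbb E_{F_0^T}\Big[(L^+_{t-1}-L^-_{t-1})\,\mathbf 1\{t\le\tau\}\sum_\theta e(\theta)Z_t(r_{<t},\theta)\Big]=O(\beta\lambda T).$$

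Agent $F_\pm$ earns at least $\mathbb E_\pm\Pi/T+2d\,g(2,1)-O(\beta\lambda)$ per round. Hence
$$\tfrac12(V_{F_+}+V_{F_-})\ge V_{F_0}+12d^2-O(\beta d^2+d\eta).$$
Adding the average of the two inequalities (10) gives $8d^2\le O(\beta d^2+d\eta)$, with absolute constants. For small $\beta$, this forces $\eta\ge cd$. ∎
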